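# How many kernel entries must a spectral method read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for large datasets approximate an $n\times n$ positive-semidefinite kernel from a small part of it. We determine how many entries this requires, for every prescribed bound $\lambda_1\ge\dots\ge\lambda_n$ on the eigenvalues and in the worst case over kernels obeying that bound. Put $d_p=\sum_i\min(1,\lambda_i/\Delta)^p$. For $\Delta$ below a small constant times $\lambda_1$, every adaptive randomized algorithm with operator-norm error $\Delta$ must read $\Omega(nd_2)$ entries, and $\mathcal O(nd_2+d_1^2\log^7n)$ entries suffice. The bounds always agree to within a factor $\mathcal O(\log^7n)$, and they agree to within an absolute constant when $d_1^2\log^7n\le nd_2$. The same quantity governs the error in every unitarily invariant norm and, under an eigengap, the cost of a spectral embedding. As a consequence we characterize, up to logarithmic factors and for each fixed approximation ratio, the cost of relative-error low-rank approximation in every unitarily invariant norm. The cost is nearly linear in $n$ exactly when the norm dominates the Frobenius norm up to logarithmic factors.

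kernel methods | low-rank approximation | Nyström extension | query complexity

Principal components, multidimensional scaling and diffusion maps all call for the leading eigenvectors of a positive-semidefinite (PSD) kernel, which is often too large to form. Belabbas and Wolfe (1) proposed that the cost of such methods should depend on how much information the data carry about the kernel, and sought quantitative trade-offs between accuracy and cost. They obtained one for the Nyström method (2): if $k$ columns are drawn with probability proportional to the corresponding principal minor, the expected Frobenius error is at most $(k+1)\sum_{i>k}\lambda_i$.

That result describes one algorithm in one norm. Here we ask what the best algorithm can do, given the decay of the spectrum, a norm, and a budget of kernel evaluations. For relative error in the Frobenius norm, with the worst case taken over all spectra, the answer is known up to logarithmic factors (3, 4). Musco and Woodruff (3) left open which other guarantees are attainable from few entries.

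We show that one number governs the general problem. At resolution $\Delta$, an eigenvalue above $\Delta$ costs one column of the kernel, and an eigenvalue $\lambda_i$ below $\Delta$ costs the fraction $(\lambda_i/\Delta)^2$ of a column. The small eigenvalues need not be recovered, but they can conceal the large ones. Our lower bound makes this precise by constructing, for any spectrum, a sparse kernel with comparable eigenvalues. Our algorithm reads in full only a constant multiple of the number of columns that this bound demands.

## Kernel Approximation from Entries

An *algorithm* reads entries of an unknown real PSD matrix $G$ of order $n\ge2$. It may be adaptive and randomized, and it uses exact arithmetic. Its cost is the largest number of entries it can read. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $G_k$ for a best rank-$k$ approximation, and $L=\lceil\log_2n\rceil+1$. The symbols $c,C,\lesssim,\asymp$ refer to absolute positive constants.

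For a unitarily invariant norm $\varphi$ and a vector $x$, let $\varphi(x)=\varphi(\operatorname{diag}x)$, padding with zeros when necessary. Let $\mathbf 1_k$ be the vector of $k$ ones. We use the standard inequalities of matrix perturbation theory (5). Among them is Fan's dominance principle: if for every $j$ the $j$ largest singular values of $X$ sum to at most those of $Y$, then $\varphi(X)\le\varphi(Y)$.

Given $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\Delta>0$, define

$$\mathcal G(\lambda)=\{G\succeq0:\lambda_i(G)\le\lambda_i\text{ for all }i\},\qquad d_p(\Delta)=\sum_i\min(1,\lambda_i/\Delta)^p,$$

and let $\lambda\wedge\Delta$ have entries $\min(\lambda_i,\Delta)$. Note that

$$d_2\le d_1,\qquad d_1^2\le\#\{i:\lambda_i>0\}\cdot d_2,\qquad d_p(\Delta/a)\le a^pd_p(\Delta)\quad(a\ge1).\tag{1}$$

## The Nyström Extension and Sparsification

The Nyström approximation on an index set $J$ is $G_{\cdot J}G_J^+G_{J\cdot}$. Its error is the Schur complement $S(J)$, which satisfies $0\preceq S(J)\preceq G$ and decreases as $J$ grows. Once the columns in $J$ have been read, each entry of $S(J)$ costs one entry of $G$. We rely on four published results.

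**Fact A (6).** *Given a PSD matrix $G$ in full, one can find in polynomial time a set $J$ of at most $2r$ indices with $\operatorname{tr}S(J)\le2\operatorname{tr}(G-G_r)$.*

**Fact B [Matrix Chernoff bound (7)].** *Let $X_i$ be independent random PSD matrices of order at most $n$, let $\mu>0$, and put $H=\mu I+\sum\mathbb EX_i$. Suppose each $X_i$ is either nonrandom or satisfies $X_i\preceq\kappa H$. Then for $0<\epsilon<1$ we have $\mu I+\sum X_i\succeq(1-\epsilon)H$, except with probability $ne^{-\epsilon^2/2\kappa}$.*

This form follows from the usual one on conjugating by $H^{-1/2}$ and splitting the nonrandom terms into small pieces.

**Fact C (8, extending 9).** *If $\|Y\|\le1$ and $\|Y\|_F^2\le2r$, one can find in polynomial time a nonnegative diagonal $D$ with $\mathcal O(r)$ nonzero entries such that $\|Y(D-I)Y^T\|\le1/2$.*

**Fact D [Bipartite Ramanujan multigraphs (10)].** *For all integers $v\ge f\ge3$ there is a $v\times v$ nonnegative integer matrix whose row and column sums equal $f$ and whose second singular value is at most $2\sqrt{f-1}$.*

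## Main Results

**Theorem 1.** *Let $0<\Delta\le\lambda_1$, and write $d_p=d_p(\Delta)$.*

*(a) There is an algorithm, depending on $\lambda$ and $\Delta$ only through $d_1$ and $d_2$, with cost at most $C(nd_2+d_1^2L^7)$. For each $G\in\mathcal G(\lambda)$, with probability at least $9/10$ its output $X$ is PSD and satisfies*

$$\varphi(G-X)\le C\varphi(\lambda\wedge\Delta)$$

*for all unitarily invariant norms $\varphi$ simultaneously.*

*(b) For every unitarily invariant norm $\varphi$ and every algorithm of cost at most $cnd_2$, there is a $G\in\mathcal G(\lambda)$ on which, with probability at least $2/5$, the output $X$ satisfies*

$$\varphi(G-X)\ge c\varphi(\lambda\wedge\Delta).$$

Part (b) places no restriction on the rank or form of $X$. By Eq. **1**, the two costs differ by a factor $\mathcal O(L^7)$ at most. They differ by a constant factor whenever

$$d_1^2L^7\le nd_2,\tag{2}$$

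which holds, for instance, if at most $n/L^7$ of the $\lambda_i$ are nonzero. Rescaling $\Delta$ by means of Eq. **1** gives the statement in the abstract. In particular, under Eq. **2** and for $\Delta\le c\lambda_1/2$, *operator-norm accuracy $\Delta$ on $\mathcal G(\lambda)$ costs $\Theta(nd_2(\Delta))$ entries.*

### An Upper Bound by Sampling and Sorting

Part (a) follows from an algorithm that needs no knowledge of the spectrum and reports its own error bound.

**Theorem 2.** *Given integers $1\le r\le t\le n$, a polynomial-time algorithm of cost $\mathcal O(nr+t^2L^7)$ returns a PSD matrix $\widehat G$ of rank $\mathcal O(r)$ and a number $\rho$ such that, with probability at least $9/10$,*

$$\|G-\widehat G\|\le\rho\le C\left(\frac{\|G-G_r\|_F}{\sqrt r}+\frac{\operatorname{tr}(G-G_r)}{t}\right).\tag{3}$$

We need two lemmas. The first removes most of the trace of $G$.

**Lemma 1.** *At cost $\mathcal O(nr+r^2L^3)$ one can find $J$ with $|J|\le8r$ such that $\operatorname{tr}S(J)\lesssim\operatorname{tr}(G-G_r)$ with probability at least $0.98$.*

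*Proof:* For an index set $V$ put $e(V)=\operatorname{tr}(G_V-(G_V)_r)$. Consider procedures that, given $V$, return $J\subset V$, and call $\sum_{i\in V}S(J)_{ii}$ their error. Reading $G_V$ and applying Fact A gives error at most $2e(V)$.

From any procedure returning at most $4r$ indices we build a new one. Let $v=|V|$ and $b=\lceil(C_0vrL)^{1/2}\rceil$. If $b\ge v$, call the old procedure on $V$. Otherwise, call it on a uniformly random $b$-subset $V_1$ to obtain $J_1$. Sort the numbers $S(J_1)_{ii}$ for $i\in V$, let $V_2$ index the $b$ largest, and call the old procedure on $V_2$ to obtain $J_2$. Return $J_1\cup J_2$.

For a fixed $J$, let $s$ be the $b$th largest of the $S(J)_{ii}$, $i\in V$, and put $Y=\sum_{i\in V}\min(S(J)_{ii},s)\ge bs$. The corresponding sum over $V_1$ has terms in $[0,s]$ and mean $bY/v\ge C_0rLs$. By Chernoff's bound it is at least half its mean, except with probability $e^{-C_0rL/8}$. For large $C_0$, this holds for all $|J|\le4r$ at once with probability $0.999$.

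On that event, the new error outside $V_2$ is at most $2v/b$ times the old error on $V_1$. The new error inside $V_2$ is at most the old error there. Now $\mathbb Ee(V_1)\le(b/v)e(V)$, as one sees by restricting $(G_V)_r$ to $V_1$, and $e(V_2)\le e(V)$ by interlacing. Thus, off the exceptional events, the construction multiplies the bound on the expected error by 3.

Apply the construction twice and use Markov's inequality. The resulting cost is $\mathcal O(nr+\sqrt{nrL}\,rL)=\mathcal O(nr+r^2L^3)$. ∎

The second lemma shows that columns can be compressed using only an upper bound on their Gram matrix.

**Lemma 2.** *Let $B^TB\preceq\Psi^T\Psi$, $\mu>0$ and $0<\epsilon<1$. Suppose $D$ is nonnegative and diagonal, with*

$$H':=\Psi D\Psi^T+\mu I\succeq(1-\epsilon)(\Psi\Psi^T+\mu I).\tag{4}$$

*Then $A=D^{1/2}\Psi^TH'^{-1}\Psi$ satisfies $\|A\|^2\le1/(1-\epsilon)$ and $\|B-BD^{1/2}A\|^2\le\mu/(1-\epsilon)$.*

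*Proof:* We have $\|D^{1/2}\Psi^TH'^{-1/2}\|\le1$ and $\|H'^{-1/2}\Psi\|^2\le1/(1-\epsilon)$, which gives the first bound. For the second,

$$\|B(I-D^{1/2}A)\|\le\|\Psi(I-D^{1/2}A)\|=\mu\|H'^{-1}\Psi\|\le\sqrt\mu\,\|H'^{-1/2}\Psi\|.\qquad∎$$

*Proof of Theorem 2:* Take $J$ from Lemma 1, and read its columns and the diagonal of $G$. Put $S=S(J)$, $\tau=\operatorname{tr}S$ and $F=\|G-G_r\|_F$. Since $S\preceq G$, we have $\|S-S_r\|_F\le F$. It remains to approximate $S$. We may assume $\tau>0$, and we condition on $J$.

*Sampling.* A *$b$-sample* is an $n\times b$ matrix $R$ whose columns are independent and equal $e_i\sqrt{\tau/(bS_{ii})}$ with probability $S_{ii}/\tau$. The matrix $S^{1/2}RR^TS^{1/2}$ has mean $S$, and is a sum of independent terms of norm $\tau/b$. By Fact B, for $\delta\ge C_1\tau L/b$,

$$S\preceq2S^{1/2}RR^TS^{1/2}+\delta I,\qquad\text{and hence}\qquad S^2\preceq2SRR^TS+\delta S,\tag{5}$$

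except with probability $ne^{-C_1L/8}$.

Let $T_0$ be a $\lceil C_1tL\rceil$-sample, so that Eq. **5** applies to it with $\delta=\tau/t$. The columns of $B_0=ST_0$ would suffice to approximate $S$, but there are too many to read. We thin them in stages, reading more rows as the columns become fewer.

*Thinning.* Put $h=\lceil\log_2(t/r)\rceil$, $k_\ell=2^{h-\ell}r$ for $0\le\ell\le h$, and $k_{h+1}=r$. At stage $\ell=0,\dots,h+1$ we hold a matrix $T_\ell$ whose columns are multiples of coordinate vectors. Write $B_\ell=ST_\ell$. Draw a fresh $\lceil C_1t^2L^3/k_\ell\rceil$-sample $R_\ell$, and compute

$$K_\ell=2T_\ell^TSR_\ell R_\ell^TST_\ell+\frac{\tau k_\ell}{(tL)^2}T_\ell^TST_\ell,\qquad\mu_\ell=\frac{\operatorname{tr}(K_\ell-(K_\ell)_r)}{k_\ell}+\frac{\tau^2}{(tL)^2}.\tag{6}$$

By Eq. **5**, $B_\ell^TB_\ell\preceq K_\ell$. Factor $K_\ell=\Psi^T\Psi$, where $\Psi$ has at most $n$ rows, and put $H=\Psi\Psi^T+\mu_\ell I$. The scores $w_j=(\Psi^TH^{-1}\Psi)_{jj}$ sum to at most $r+k_\ell\le2k_\ell$.

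For $\ell\le h$, independently set $D_{jj}=1/p_j$ with probability $p_j=\min(1,C_2L^3w_j)$, and $D_{jj}=0$ otherwise. Fact B gives Eq. **4** with $\epsilon=1/(2L)$. For $\ell=h+1$, take $D$ from Fact C applied to $H^{-1/2}\Psi$, which gives Eq. **4** with $\epsilon=1/2$. In both cases put $T_{\ell+1}=T_\ell D^{1/2}$, and let $A_\ell$ be the matrix from Lemma 2.

For large $C_1$ and $C_2$, with probability $0.98$ all these applications of Fact B succeed and each $T_\ell$, $\ell\le h+1$, has $\mathcal O(k_\ell L^3)$ nonzero columns. We stop if a size bound fails. Since $k_\ell\le2t$, each stage reads $\mathcal O(t^2L^6)$ entries, and there are at most $L+1$ stages. Finally we read the $\mathcal O(r)$ nonzero columns of $B_{h+2}$. This gives the stated cost.

*Accumulated error.* Put

$$\widehat B=B_{h+2}A_{h+1}\cdots A_0,\qquad\sigma=\frac\tau t+2\sum_{\ell=0}^{h+1}\sqrt{\mu_\ell}.\tag{7}$$

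For $\ell\le h+1$ we have $\|A_{\ell-1}\cdots A_0\|\le(1-1/2L)^{-L/2}\le\sqrt2$. Lemma 2 and a telescoping sum therefore give $\|B_0-\widehat B\|\le\sigma$.

To bound $\sigma$, consider the process without the stopping rule. The matrices $T_\ell T_\ell^T$ and $R_\ell R_\ell^T$ are independent and diagonal, with means at most $I$, for $\ell\le h+1$. Also

$$\operatorname{tr}(K_\ell-(K_\ell)_r)\le2\|R_\ell^T(S-S_r)T_\ell\|_F^2+\frac{\tau k_\ell}{(tL)^2}\operatorname{tr}(T_\ell^TST_\ell).$$

Hence $\mathbb E\mu_\ell\le2F^2/k_\ell+2\tau^2/(tL)^2$. The terms $F/\sqrt{k_\ell}$ sum geometrically, so $\mathbb E\sigma\lesssim F/\sqrt r+\tau/t$. By Markov's inequality, $\sigma\lesssim F/\sqrt r+\tau/t$ with probability $0.98$.

*Reconstruction.* Let $W=T_0^TST_0$, and output

$$\widehat G=G_{\cdot J}G_J^+G_{J\cdot}+\widehat B(W+\sigma I)^{-1}\widehat B^T.\tag{8}$$

With $M=S^{1/2}T_0T_0^TS^{1/2}$, the first part of Eq. **5** gives

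$$0\preceq S-B_0(W+\sigma I)^{-1}B_0^T=\sigma S^{1/2}(M+\sigma I)^{-1}S^{1/2}\preceq2\sigma I.$$

The second part gives $B_0^TB_0\preceq2W^2+\sigma W$, so $\|B_0(W+\sigma I)^{-1}\|\le\sqrt2$. Replacing $B_0$ by $\widehat B$ thus changes the approximation by at most $2\sqrt2\sigma+\sigma$. We may take $\rho=6\sigma$, and Lemma 1 completes the proof. ∎

*Proof of Theorem 1(a):* Take $r=\lceil d_2\rceil$ and $t=\lceil d_1\rceil$. At most $r$ of the $\lambda_i$ reach $\Delta$, so $\|G-G_r\|_F^2\le d_2\Delta^2$ and $\operatorname{tr}(G-G_r)\le d_1\Delta$. Hence $\rho\lesssim\Delta$.

Obtain $X$ from $\widehat G$ by deleting the eigenvalues that are at most $2\rho$. Then $\|G-X\|\le3\rho$, and $j=\operatorname{rank}X$ is at most the number of $\lambda_i$ exceeding $\rho$. For $i>j$, the $i$th singular value of $G-X$ is also at most $\lambda_{i-j}$. For every $i$ it is therefore at most $3\min(\lambda_{\lceil i/2\rceil},\rho)$. Thus $\varphi(G-X)\le6\varphi(\lambda\wedge\rho)\lesssim\varphi(\lambda\wedge\Delta)$. ∎

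### A Lower Bound by Sparse Kernels

Changing the sign of a row and its column preserves the spectrum. An algorithm cannot detect the change until it finds a nonzero off-diagonal entry in that row. We therefore construct kernels in which all rows matter, but only a fraction $\mathcal O(1/d_2)$ of each row is nonzero.

The *density* of a matrix is the largest fraction of nonzero entries in any row. Let $N$ be a power of two, and index coordinates by strings of $\log_2N$ bits. For a power of two $m\le N$, the first $\log_2m$ bits divide the coordinates into $m$ cells. Let $P_m$ be the projection that averages over each cell, and let $P_0=0$. For $m\ge1$, $P_m$ has rank $m$ and density $1/m$. The ranges of these projections are nested, as are their supports.

For a sequence $m_0\le m_1\le\dots\le N$ whose terms are zero or powers of two, put

$$H=\sum_{\ell\ge0}2^{-\ell}P_{m_\ell},\qquad d=\sum_{\ell\ge0}4^{-\ell}m_\ell.\tag{9}$$

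Such matrices model arbitrary spectra. Given a nonincreasing vector $x$ with at most $N$ entries, all in $[0,1]$, let $m_\ell$ be $\#\{i:x_i\ge2^{-\ell}\}$ rounded down to a power of two, or zero if this count is zero. The $i$th eigenvalue of $H$ is $\sum_{\ell:m_\ell\ge i}2^{-\ell}$, and so

$$x_{2i-1}\le\lambda_i(H)\le2x_i,\qquad d\ge\|x\|_2^2/8.\tag{10}$$

The key step makes a projection sparse by a perturbation no larger than a multiple of $H$.

**Lemma 3 [Masking].** *Let $H$ and $d$ be as in Eq. **9**, and let $j\le N$ be a power of two. There are symmetric, entrywise nonnegative matrices $A$ and $R$, each with constant diagonal, such that*

$$AP_j=P_j,\qquad-R\preceq A-P_j\preceq R\preceq2H,$$

*and $A+R$ has density at most $24/\max(j,d)$.*

*Proof:* If $j>d/8$, take $A=P_j$ and $R=0$. Otherwise let $g$ be the power of two in $(d/8,d/4]$, so that $j\le g/2$.

We first divide the work among the scales $\ell$. Each nonzero $u_\ell=4^{-\ell}m_\ell/g$ is an integer power of two, possibly with negative exponent, and $\sum u_\ell\ge4$. Discard the scales with $u_\ell<2^{-\ell}$. Finitely many remain, with sum at least 2. Put $p_\ell=\min(1,u_\ell)$. When these are added in decreasing order, some partial sum equals 1 exactly. Keep only the scales in that sum. For each of them,

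$$f_\ell:=m_\ell p_\ell/g=4^\ell u_\ell p_\ell\ge1,\qquad v_\ell:=m_\ell p_\ell/j\ge2f_\ell,$$

and both numbers are powers of two. Since $\sum p_\ell=1$, there is a complete prefix code with words $w_\ell$ of length $\log_2(1/p_\ell)$. That is, every sufficiently long bit string begins with exactly one $w_\ell$.

Fix a scale and drop its subscript. Take the $v\times v$ matrix of Fact D, or $fI$ if $f\le2$. Each row and column has at least $v/2$ zeros, so by Hall's theorem the columns can be permuted to make the diagonal zero. Averaging with the transpose gives a symmetric matrix $\Gamma$ with zero diagonal, row sums $f$, at most $2f$ nonzero entries per row, and

$$\|\Gamma-(f/v)\mathbf 1\mathbf 1^T\|\le2\sqrt f.$$

Since $m=j\cdot(1/p)\cdot v$, we may split the first $\log_2m$ bits of a coordinate into three consecutive fields $(a,b,s)$, taking $j$, $1/p$ and $v$ values respectively. For two coordinates with fields $(a,b,s)$ and $(a',b',s')$, define the entries of $A_\ell$ and $\bar A_\ell$ to be

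$$\frac gN\,\Gamma_{ss'}\qquad\text{and}\qquad\frac jN$$

if $a=a'$ and $b\oplus b'=w_\ell$, and zero otherwise. Here $\oplus$ is bitwise addition modulo 2.

Completeness of the code gives $\sum\bar A_\ell=P_j$. The difference $A_\ell-\bar A_\ell$ acts within the range of $P_m$. Because $gf/v=j$, its tensor product form gives

$$\|A_\ell-\bar A_\ell\|\le\frac gN\cdot\frac Nm\cdot2\sqrt f=2\sqrt{gp/m}\le2^{1-\ell}.$$

Set $A=\sum A_\ell$ and $R=\sum2^{1-\ell}P_{m_\ell}$, summing over the retained scales. The semidefinite inequalities follow. The matrix $A$ is block diagonal on the cells of $P_j$ and has row sums $\sum p_\ell=1$, so $AP_j=P_j$.

Finally, $A_\ell$ has density at most $2f_\ell/m_\ell=2p_\ell/g$, and $P_{m_\ell}$ has density $1/m_\ell\le p_\ell/g$. The total is at most $3/g\le24/d$. ∎

**Lemma 4 [Sparse kernels with a given spectrum].** *If $m_0\ge1$, there is a matrix $K$ with constant diagonal and density at most $150/d$ such that $H\preceq K\preceq15H$.*

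*Proof:* For each $s$ with $m_s>d/4$, put $K_s=P_{m_s}$. These matrices have nested supports, of joint density at most $4/d$.

For each other $s$, let $a=\lfloor s/2\rfloor$, and apply Lemma 3 with $j=m_s$ to the shifted sequence $(m_{\ell+a})_{\ell\ge0}$. The quantities in Eq. **9** for that sequence satisfy

$$H'\preceq2^aH,\qquad d'=4^a\Big(d-\sum_{\ell<a}4^{-\ell}m_\ell\Big)\ge\tfrac23\,4^ad\ge\tfrac13\,2^sd.$$

Thus $K_s=A+R$ has density at most $72\cdot2^{-s}/d$, and $P_{m_s}\preceq K_s\preceq P_{m_s}+4\cdot2^{s/2}H$. Take $K=\sum_s2^{-s}K_s$ and sum the geometric series. ∎

We next show that adaptivity does little to locate nonzero entries. Suppose that $n'\le N/2$ indices of a random symmetric matrix are *hidden*, in the following sense. They receive positions $\pi(i)$ from a uniformly random injection into $N$ points, together with independent uniform signs $z_i$. Each entry depends only on the data of its two indices, and the diagonal is nonrandom. Finally, for hidden $i$ and any $j\ne i$, the entry $(i,j)$ vanishes unless $\pi(i)$ lies in a set of at most $\gamma N$ points determined by the data of $j$.

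Call a hidden index *unseen* if no off-diagonal entry read in its row or column is nonzero.

**Lemma 5.** *A deterministic algorithm of cost at most $n'/(1000\gamma)$ leaves at least $n'/2$ indices unseen, with probability at least $9/10$.*

*Proof:* Let $q=\lfloor1/(80\gamma)\rfloor$. Fewer than $n'/4$ indices take part in more than $q$ off-diagonal queries.

Fix a hidden $i$ and condition on the data of all other indices. Run the algorithm with every off-diagonal query involving $i$ answered by zero. This run is determined by the conditioning, and it agrees with the true run until such a query has a nonzero answer. The position $\pi(i)$ is still uniform on more than $N/2$ points. So the probability that one of the first $q$ such queries has a nonzero answer is at most $2\gamma q\le1/40$. By Markov's inequality, with probability at least $9/10$ this happens for at most $n'/4$ indices. ∎

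*Proof of Theorem 1(b):* If $n<1000$, a small $c$ permits no queries, and the inputs $0$ and $\operatorname{diag}\lambda$ suffice. Otherwise scale so that $\Delta=1$. Choose a power of two $N\in[2n,4n)$, and let $x$ consist of the first $\lfloor n/1000\rfloor$ entries of $\lambda\wedge1$. Form $H$ and $d$ from $x$, and let $y$ list the nonzero eigenvalues of $H$. By Eq. **10**,

$$\varphi(y)\gtrsim\varphi(\lambda\wedge1),\qquad d\gtrsim d_2,\qquad\operatorname{rank}H\le N/2000.$$

With $K$ from Lemma 4, hide all $n$ indices and set

$$G_{ij}=z_iz_jK_{\pi(i)\pi(j)}/30.$$

Interlacing and Eq. **10** show that $G\in\mathcal G(\lambda)$. By averaging, it suffices to treat a deterministic algorithm on this random input. For small $c$, Lemma 5 shows that with probability $9/10$ the set $U$ of unseen indices has size at least $n/2\ge N/8$. Assume this event.

Let $V=\pi(U)$, and let $Y$ be $K_V$ with its diagonal removed. We claim that $\varphi(Y)\ge\varphi(y)/256$. For powers of two $m$ and $j$, the Cauchy–Schwarz inequality shows that at least $|V|^2/\max(m,j)$ ordered pairs from $V$ share a cell of the finer partition. Hence

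$$\langle(P_m)_V,(P_j)_V\rangle\ge\min(m,j)\,|V|^2/N^2\ge\min(m,j)/64.$$

Since $K\succeq H$, it follows that $\langle K_V,(P_j)_V\rangle\ge\frac1{64}\sum_{i\le j}y_i$. For $j\le\operatorname{rank}H$, the diagonal of $K_V$ contributes at most

$$\frac jN\operatorname{tr}K\le\frac{15\operatorname{rank}H}{N}\sum_{i\le j}y_i\le\frac1{128}\sum_{i\le j}y_i.$$

As $(P_j)_V$ is a contraction of rank at most $j$, the $j$ largest singular values of $Y$ sum to at least $\frac1{128}\sum_{i\le j}y_i$. Rounding a general $j$ down to a power of two loses a factor of 2. Fan's principle proves the claim.

For $E\subset U$, let $G^E$ be the input obtained by reversing the signs in $E$. The algorithm receives the same answers on $G^E$ as on $G$. The average of $(G-G^E)_U$ over all $E$ is the off-diagonal part of $G_U$, so by convexity some $E$ has

$$\varphi(G-G^E)\ge\varphi(Y)/30\gtrsim\varphi(\lambda\wedge1).$$

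The left side does not depend on $z$, so $E$ can be chosen as a function of $(\pi,U)$. Reversing its signs is then a measure-preserving involution on our event. The algorithm gives the same output on the two inputs of each pair, and so errs by at least half their distance on one of them. This occurs with probability at least $9/20$. ∎

### The Cost of a Spectral Embedding

In applications the object sought is often the leading eigenspace. The same quantity determines its cost.

**Theorem 3.** *Let $1\le k\le n/8$, $\lambda_k>0$, $\lambda_{k+1}\le\lambda_k/4$ and $0<\theta\le c$. Consider algorithms that, for every $G\in\mathcal G(\lambda)$ with $\lambda_k(G)\ge\lambda_k/2$, estimate the projection onto the leading $k$ eigenvectors to operator-norm error $\theta$ with probability $2/3$. With $d_p=d_p(\theta\lambda_k)$, their least cost $Q$ satisfies*

$$cnd_2\le Q\le C(nd_2+d_1^2L^7).$$

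*Proof:* The upper bound follows from Theorem 1(a) with $\Delta=c\theta\lambda_k$, Eq. **1**, and the Davis–Kahan theorem (5).

For the lower bound, scale so that $\lambda_k=1$ and put $\eta=4\theta$. Choose powers of two $N\in(n/4,n/2]$ and $j\in(k/2,k]$. Form $H$ and $d$ from $x_i=\min(1,\lambda_{k+2i}/16\eta)$, $i\le N/2$. By Eqs. **1** and **10**, $\max(j,d)\gtrsim d_2(\theta)$. Take $A$ and $R$ from Lemma 3, write $P=P_j$ and $Z=A-P$, and consider

$$\begin{bmatrix}P+\eta R&\eta A\\ \eta A&\eta^2A+2\eta R\end{bmatrix}=\begin{bmatrix}P&\eta P\\ \eta P&\eta^2P\end{bmatrix}+\eta\begin{bmatrix}R&Z\\ Z&\eta Z+2R\end{bmatrix}.$$

The first term on the right is PSD of rank $j$. The second lies between $0$ and $4\eta\operatorname{diag}(R,R)$, so its $i$th eigenvalue is at most $\min(16\eta,\lambda_{k+i})$.

Keep all $N$ indices of the first block. Add $N/2$ hidden indices, with random signs and with positions in the second block. Append an identity block of order $k-j$, pad with zeros, and multiply by $3/4$. For small $\theta$, the resulting $G$ lies in $\mathcal G(\lambda)$ and has $\lambda_k(G)\ge3/4$.

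Entries in hidden rows involve only $A$ and $R$. By Lemma 5, an algorithm of cost $cnd_2$ therefore leaves a set $U$ of at least $N/4$ indices unseen, with probability $9/10$.

We have $\frac43G=\Pi_0+E$, where $\|E\|\lesssim\eta$ and $\Pi_0$ is the rank-$k$ projection formed by $P$ on the first block and the appended identity. By first-order perturbation theory, the leading eigenprojection of $G$ is

$$\Pi_0+(I-\Pi_0)E\Pi_0+\Pi_0E(I-\Pi_0)+\mathcal O(\eta^2),$$

with the remainder measured in operator norm. Since $AP=P$, its block with hidden rows and first-block columns is $\eta\operatorname{diag}(z)P_{\pi,\cdot}+\mathcal O(\eta^2)$.

Testing on the constant vector shows that $\|P_{\pi(U),\cdot}\|\ge1/2$. Reversing all signs in $U$ thus moves the eigenprojection by at least $\eta-\mathcal O(\eta^2)>2\theta$, and changes no answer. As before, the algorithm fails with probability at least $9/20$. ∎

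### Relative Error in an Arbitrary Norm

The truncation $G_k$ is optimal in every unitarily invariant norm. We can now say how costly it is to compete with it, with no assumption on the spectrum. Define

$$D_\varphi(k)=\max\{\|x\|_2^2:\ x\in[0,1]^n,\ \varphi(x)\le\varphi(\mathbf 1_k)\}.$$

**Theorem 4.** *Let $\varphi$ be unitarily invariant, $1\le k<n$ and $\varepsilon>0$. Consider algorithms that, for every PSD $G$, return with probability $2/3$ a matrix $X$ of rank at most $k$ with $\varphi(G-X)\le(1+\varepsilon)\varphi(G-G_k)$. Their least cost $Q$ satisfies*

$$cn\left(k+\frac{D_\varphi(k)}{(1+\varepsilon)^2}\right)\le Q\le Cn\left(k+\frac{D_\varphi(k)}{\varepsilon^2}\right)L^7.$$

The proof uses the following perturbation bound.

**Lemma 6.** *If $G$ and $\widehat G$ are PSD and $\|G-\widehat G\|\le\rho$, then $\varphi(G-\widehat G_k)\le\varphi(G-G_k)+4\rho\,\varphi(\mathbf 1_k)$.*

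*Proof:* Let $\Pi$ project onto the leading $k$ eigenvectors of $\widehat G$. Put $E=G-\widehat G$ and $M=(I-\Pi)G(I-\Pi)$. Then

$$G-\widehat G_k=M+\Pi E+(I-\Pi)E\Pi,$$

and each of the last two terms has norm at most $\rho\varphi(\mathbf 1_k)$. Weyl's inequality gives $\lambda_i(M)\le\lambda_{k+i}(G)+2\rho$ and $\operatorname{tr}(\Pi G)\ge\sum_{i\le k}\lambda_i(G)-2k\rho$. Fan's maximum principle gives $\operatorname{tr}(\Pi G)+\sum_{i\le j}\lambda_i(M)\le\sum_{i\le k+j}\lambda_i(G)$. Together these yield

$$\sum_{i\le j}\lambda_i(M)\le\sum_{i\le j}\lambda_{k+i}(G)+2\rho\min(j,k).$$

Hence $\varphi(M)\le\varphi(G-G_k)+2\rho\varphi(\mathbf 1_k)$. ∎

*Proof of Theorem 4:* Write $D=D_\varphi(k)$. For the upper bound, let $s=\varphi(G-G_k)/\varphi(\mathbf 1_k)$. Monotonicity of $\varphi$ gives $\lambda_i(G)\le s$ for $i\ge2k$. The definition of $D$ then gives $\|G-G_{2k}\|_F^2\le s^2D$.

Apply Theorem 2 with $r=2k+\lceil C'D/\varepsilon^2\rceil$ and $t=\lceil\sqrt{nr}\rceil$, or read all of $G$ if $r\ge n$. By the Cauchy–Schwarz inequality, the second term of Eq. **3** is at most the first. For large $C'$ we obtain $\rho\le\varepsilon s/4$, and Lemma 6 applies.

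For the lower bound, let a nonincreasing $x$ attain $D$. Put $\eta=c/(2+2\varepsilon)$, where $c\le1$ is the constant of Theorem 1(b), and take $\lambda=(\mathbf 1_k,\eta x_1,\dots,\eta x_{n-k})$. Then $d_2(1)\ge(k+\eta^2D)/2$. Every $G\in\mathcal G(\lambda)$ satisfies

$$(1+\varepsilon)\varphi(G-G_k)\le(1+\varepsilon)\eta\,\varphi(\mathbf 1_k)<c\varphi(\lambda).$$

Theorem 1(b) with $\Delta=1$ gives the result. ∎

Normalize $\varphi(\mathbf 1_1)=1$. Then

$$D_\varphi(1)=\max_{X\ne0}\frac{\|X\|_F^2}{\varphi(X)^2},\qquad D_\varphi(1)\le D_\varphi(k)\le k^2D_\varphi(1).$$

Hence, for a family of norms indexed by $n$ and any fixed $\varepsilon$, *a cost of $n\cdot\operatorname{poly}(k,\log n)$ is attainable for all $k$ if and only if $\|\cdot\|_F\le\operatorname{polylog}(n)\,\varphi(\cdot)$.* The Frobenius norm adopted in ref. 1 marks the boundary of near-linear approximation.

### Remarks and Discussion

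The closest upper bounds are those of refs. 3 and 4. Musco and Woodruff (3) obtain a mixed operator and Frobenius guarantee from $nk^2\operatorname{poly}(\log n/\varepsilon)$ entries. Bakshi, Chepurko and Woodruff (4) obtain relative Frobenius error from $\widetilde{\mathcal O}(nk/\varepsilon)$ entries, by way of a subspace whose operator-norm residual has the form of the first term in Eq. **3**. That rate, up to logarithms, and the use of an intermediate submatrix of order about $\sqrt{nr}$ are due to these authors. Theorem 2 adds a leading cost $\mathcal O(nr)$ with no logarithm, and a computable error bound for the kernel itself.

The closest lower bounds, also from ref. 3, plant blocks of ones in an identity matrix. They give $\Omega(nk/\varepsilon)$ for the Frobenius norm and $\Omega(n^{2-2/p})$ for Schatten norms with $p>2$. Bounds for kernels with bounded entries appear in ref. 11, and bounds specific to the Nyström method in ref. 12. Theorem 1(b) covers every spectrum, norm and algorithm, with no logarithmic loss. The prefix code in Lemma 3 is what allows the contributions of different eigenvalue scales to add.

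Several ingredients of the algorithm have earlier sources. Lemma 1 combines sorting by diagonal entries, as in ref. 1, with Clarkson's method of solving a sample and then treating its violators (13). Fact A extends the determinantal bounds of refs. 1 and 14. The scores $w_j$ are ridge leverage scores, and recursive sampling by such scores is developed in refs. 15 and 16.

Theorem 1 also bears on the comparison in ref. 1 between column sampling and projection methods. Nyström approximation by ridge leverage scores reaches operator-norm error $\Delta$ with about $d_1\log d_1$ columns (16). Multiplying $G$ by $\mathcal O(d_2)$ Gaussian vectors yields a subspace of comparable accuracy (17), but touches every entry. Under Eq. **2**, $\mathcal O(nd_2)$ individual entries meet the same guarantee as those $\mathcal O(nd_2)$ dense measurements.

The results have three limitations. When Eq. **2** fails, a gap of up to $L^7$ remains. Theorem 4 does not determine the dependence on $\varepsilon$ as $\varepsilon\to0$, and for the Frobenius norm the dependence in ref. 4 is better. Finally, the lower bounds concern worst-case eigenvectors and access through entries, so they do not exclude savings from the geometry of a particular dataset.

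## Implementation and Examples

The algorithm of Theorem 2 is summarized below. Its constants and logarithmic factors have not been optimized, and we report no numerical experiments.

```
Input: entry access to G; integers r ≤ t

1. Choose J by sampling and sorting (Lemma 1); read these columns.
2. Sample O(t log n) candidate columns from the diagonal of S(J).
3. For each stage:
     read the candidates on a fresh sample of rows, and on each other;
     form the bound on their Gram matrix (Eq. 6);
     thin them at random, or by Fact C at the last stage.
4. Read the O(r) surviving columns in full.
5. Estimate the original candidates (Eq. 7) and return Eq. 8.
```

*Slow power laws.* Let $\lambda_i=i^{-\alpha}$ with $1/2<\alpha<1$, and take $\Delta=r^{-\alpha}$. Up to constants depending on $\alpha$, we have $d_2\asymp r$ and $d_1\asymp n^{1-\alpha}r^\alpha$. Eq. **2** holds for $r\le n/\operatorname{polylog}n$. In that range, a budget of order $nr$ entries gives operator-norm error of order $r^{-\alpha}$, as does exact rank-$r$ truncation. The Nyström guarantee quoted above needs a factor $(n/r)^{1-\alpha}$ more columns.

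*A signal above a plateau.* Let $\lambda$ consist of one eigenvalue $n^{1/8}$, followed by $\lfloor\sqrt n\rfloor$ ones and then zeros. By Theorem 3, finding the leading eigenvector to a small constant angle costs $\Theta(n^{5/4})$ entries. The cost is superlinear even though only one eigenvector is sought and the ratio $\lambda_1/\lambda_2$ grows without bound.

*Ky Fan norms.* Let $\varphi$ be the sum of the $q$ largest singular values, with $k\le q\le n$. Then $D_\varphi(k)\asymp k+nk^2/q^2$. For a fixed approximation ratio, rank-$k$ approximation therefore costs $nk+(nk/q)^2$ entries, up to logarithmic factors.

## Summary

For kernels with prescribed eigenvalue bounds, resolution $\Delta$ requires on the order of $n\sum_i\min(1,\lambda_i^2/\Delta^2)$ entries. Sparse kernels built from Ramanujan graphs show that no adaptive randomized method can use fewer. An algorithm based on sampling and sorting attains this number up to a constant under Eq. **2**, and up to logarithmic factors in general. The same bounds give the cost of spectral embeddings under an eigengap, and identify the unitarily invariant norms in which relative-error approximation is possible at nearly linear cost.
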